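# A Short Dynamic Regret Analysis of Safe Distributed Online Gradient Descent for Convex and Non-convex Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chang, Chaudhary, Kalathil and Shahrampour showed that their algorithm D-Safe-OGD lets a network of agents obey unknown linear constraints in every round. Its dynamic regret is $O(T^{2/3}\sqrt{\log T}+T^{1/3}C_T^*)$ for convex losses and $O(T^{2/3}\sqrt{\log T}+T^{2/3}C_T^*)$ for certain reparameterized losses, where $C_T^*$ is the path-length of the minimizers. We give short proofs of both bounds. The convex proof needs neither a consensus lemma nor a comparison between the agents' estimated sets, because averaging lowers the usual potential by enough to pay for the agents' disagreement. The non-convex proof replaces the comparison with mirror descent by one gradient identity. With a larger step size, it also reduces $T^{2/3}C_T^*$ to $T^{1/3}C_T^*$.

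## I. Introduction

In online optimization, a learner commits to an action before seeing the loss of the current round. Dynamic regret compares its total loss with that of the per-round minimizers. Bounds on dynamic regret usually involve the distance that these minimizers travel.

### A. Safe Distributed Online Optimization

Chang et al. [1] study this problem with two added requirements.

(i) **Distributed Setting:** There are $m$ agents. In round $t$, agent $i$ plays $x_{i,t}$, sees the gradient of its own loss $f_{i,t}$, and communicates with its neighbors. Every agent is judged on the global loss $f_t=\sum_i f_{i,t}$.

(ii) **Safety Constraints:** All actions must lie in $\mathcal X^s=\{x\in\mathbb R^d:Ax\le b\}$. The vector $b\in\mathbb R^n$ is known, while $A$ is seen only through noisy measurements.

With $x_t^*$ a minimizer of $f_t$ over $\mathcal X^s$, the regret of agent $j$ and the path-length are
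$$
\mathbf{Reg}_{j,T}^d=\sum_{t=1}^T\big(f_t(x_{j,t})-f_t(x_t^*)\big),\qquad C_T^*=\sum_{t=2}^T\|x_t^*-x_{t-1}^*\|. \tag{1}
$$
D-Safe-OGD first estimates $A$ and then runs distributed online gradient descent (OGD) on conservative estimates of $\mathcal X^s$. The main results of [1], Theorems 3 and 5 there, establish its safety and bound (1).

### B. Contributions

We reprove both theorems with the same step sizes, rates and success probability. Remarks 2 and 3 record the small corrections that the printed statements need.

1. **Geometry.** Moving $x_t^*$ slightly toward a known safe action gives a comparator that is feasible for all agents (Lemma 2). This replaces the polyhedral error bound used in [1].

2. **Convex losses.** The main obstacle in [1] is that agents project onto different sets. It is handled there by showing that the sets are close, and then that the iterates are close. We need neither step. Averaging lowers the potential by a quadratic in the disagreement, whereas the disagreement costs only a linear amount of regret. Completing the square finishes the proof (Theorem 4).

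3. **Non-convex losses.** The proof in [1] couples the algorithm to a distributed online mirror descent (OMD), bounds the coupling error, and analyzes the perturbed OMD. We instead differentiate the Bregman divergence in the original coordinates (Lemma 5) and apply the OGD argument to it directly (Theorem 6).

No lemma of [1] is assumed. We import three standard results on least-squares estimation, all of which [1] also uses and none of which concerns regret. They are stated in the Appendix, which contains all proofs.

## II. Related Literature

**I) Centralized Online Optimization:** The potential argument for OGD with a moving comparator is due to Zinkevich [2]. Amid and Warmuth [3] identified reparameterized gradient flow with mirror flow, and our identity (12) is a form of their chain-rule computation. Ghai, Lu and Hazan [4] showed that the discrete updates differ by $O(\eta^{3/2})$ at step size $\eta$, and [1] imports this estimate. Barakat et al. [5] sharpened it to $O(\eta^2)$ and obtained $O(\sqrt T)$ static regret for one learner on a known set. Their proof still compares OGD with OMD.

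Ahunbay [6] and Soleymani, Farina and Jaillet [7, Theorem 4.1] showed that OGD has small regret against feasible deviations generated by the gradient of a smooth potential. Our non-convex proof applies their mechanism to the network average. The curve used in Lemma 5 is a standard device in hidden-convex optimization [8].

**II) Distributed Online Optimization:** Shahrampour and Jadbabaie [9] bounded dynamic regret over a common known set. For agents with different sets, Nedić, Ozdaglar and Parrilo [10] used the sum of squared distances to a common feasible point as a potential. Its decrease under averaging is also classical [11].

**III) Safe Online Optimization:** The explore-then-optimize design comes from Chaudhary and Kalathil [12]. The error bound used in [1] is from Fereydounian et al. [13]. Shrinking a comparator toward an interior point is an older idea [14], which has also been used for safe bandits [15]. For one learner, Hutchinson, Chen and Alizadeh [16] obtain $\tilde O(\sqrt T)$ static regret with a different algorithm.

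| Step | Proof in [1] | This paper |
|---|---|---|
| Estimating $A$ | [17], [18], [19] | The same results |
| Feasible comparator | Error bound of [13] | A convex combination |
| Different sets (convex) | Set-comparison lemma and consensus lemma | Completing a square |
| Non-convexity | Coupling lemma of [4], its distributed extension, and an OMD analysis | Identity (12) |

*Table I: Ingredients of the two analyses.*

**Remark 1.** The individual devices above are known. Our contribution is to combine them so that the intermediate results in Table I become unnecessary. Substituting [5] for [4] in the original proof would improve the coupling error, but would retain every step in the middle column.

## III. Preliminaries

### A. Notation

We write $[m]=\{1,\dots,m\}$. The symbol $\|\cdot\|$ denotes the Euclidean or induced operator norm, $\|\cdot\|_F$ the Frobenius norm, and $J_q$ the Jacobian of $q$. The projection onto a closed convex set $K$ is $\Pi_K$.

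A vector $\nu$ is *normal* to $K$ at $y\in K$ if $\langle\nu,x-y\rangle\le0$ for all $x\in K$. In particular, $w-\Pi_K[w]$ is normal to $K$ at $\Pi_K[w]$.

As in [1], $O(\cdot)$ treats the problem data, the number of agents and the confidence level as constants.

### B. Bregman Divergence

For a convex $C^2$ function $\phi$, let $\mathcal D_\phi(v,u)=\phi(v)-\phi(u)-\langle\nabla\phi(u),v-u\rangle\ge0$. Its gradients are
$$
\nabla_v\mathcal D_\phi(v,u)=\nabla\phi(v)-\nabla\phi(u),\qquad \nabla_u\mathcal D_\phi(v,u)=\nabla^2\phi(u)(u-v).
$$

### C. Network Structure

Communication uses a symmetric doubly stochastic matrix $P$ with positive diagonal and connected graph. Its second largest singular value is $\beta<1$.

For $X=[x_1,\dots,x_m]$ with column mean $\bar x$, define the *disagreement* $e(X)=(\sum_i\|x_i-\bar x\|^2)^{1/2}$. This is a seminorm bounded by $\|X\|_F$, and for every $z$,
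$$
\sum_i\|x_i-z\|^2=m\|\bar x-z\|^2+e(X)^2. \tag{2}
$$
The matrix $P$ fixes the all-ones vector and has norm $\beta$ on its orthogonal complement. Hence
$$
XP\text{ has the same column mean as }X,\qquad e(XP)\le\beta\,e(X). \tag{3}
$$

## IV. Safe Set Estimation

After playing $x_{i,t}$, agent $i$ observes $\hat x_{i,t}=Ax_{i,t}+w_{i,t}$. Let $a_k$ denote the $k$-th row of $A$.

### A. Assumptions

**Assumption 1.** We have $\|x\|\le L$ on $\mathcal X^s$, and $\|a_k\|\le L_A$ for all $k$.

**Assumption 2.** Order the observations by round and then by agent. Given the current action and all earlier data, each coordinate of $w_{i,t}$ is centered and $R$-sub-Gaussian.

**Assumption 3.** The agents know a point $x^s$ and its margin $\Delta^s=\min_k(b_k-a_k^\top x^s)>0$.

### B. Explore and Estimate

Fix $\delta\in(0,1/2)$, $\gamma\in(0,1)$ and $\lambda>0$. Let the vectors $\zeta_{i,t}$ be i.i.d. and centered, with $\|\zeta_{i,t}\|\le L$ and covariance $\sigma_\zeta^2I\succ0$. Set
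$$
\mathcal B=T^{-\rho}+\frac{R\sqrt{\max\{d,2\}\log\frac{n(1+mT_0L^2/\lambda)}{\delta}}+\sqrt\lambda L_A}{\sqrt{mT_0\gamma^2\sigma_\zeta^2/2}}. \tag{4}
$$

**Algorithm 1 (constraint estimation [1]).**

1. For $T_0$ rounds, agent $i$ plays $x_{i,t}=(1-\gamma)x^s+\gamma\zeta_{i,t}$.
2. Agent $i$ forms $l_i(A')=\sum_{t\le T_0}\|A'x_{i,t}-\hat x_{i,t}\|^2+\frac\lambda m\|A'\|_F^2$.
3. For $T_1$ rounds, the agents run EXTRA [19] on the functions $l_i/T_0$, with bounded initial matrices and a sufficiently small constant step. Meanwhile they play $x^s$ or continue to explore.
4. From the rows $\hat a_k^i$ of its output, agent $i$ builds the closed convex set
$$
K_i=\{x:\langle\hat a_k^i,x\rangle+\mathcal B\|x\|\le b_k\text{ for all }k\in[n]\}. \tag{5}
$$

Thus $K_i$ imposes every constraint whose row is within $\mathcal B$ of the estimate. It is called $\widehat{\mathcal X}_i^s$ in [1].

Throughout, $\gamma$ is any value for which the exploratory actions are safe. Since $\|x_{i,t}-x^s\|\le2\gamma L$, every $\gamma\le\Delta^s/(2LL_A)$ qualifies. The other parameters satisfy
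$$
T_0=\Theta(T^{2/3}),\qquad T_0\ge\frac{8L^2}{m\gamma^2\sigma_\zeta^2}\log\frac{2d}\delta,\qquad T_1=\Theta(\log T^\rho),\qquad\rho\ge\tfrac13, \tag{6}
$$
with a sufficiently large constant in $T_1$. The lower bound on $T_0$ is the hypothesis $T=\Omega\big((\frac{L^2}{m\gamma^2\sigma_\zeta^2}\log\frac d\delta)^{3/2}\big)$ of [1].

**Remark 2.** Three details differ from the text of [1].

- It allows every $\gamma\le\Delta^s/(LL_A)$. This range is safe when $Ax^s\ge0$, and is then covered here, but it is not safe in general. For $\mathcal X^s=[1,3]$, $x^s=2$, $L=3$ and $L_A=\Delta^s=1$, the values $\gamma=1/3$ and $\zeta=-3$ give the action $1/3$.
- It leaves $\rho\ge1/3$ implicit. Its proof needs this to absorb the term $T^{1-\rho}$.
- Its radius has $d$ in place of $\max\{d,2\}$. The two agree for $d\ge2$. For $d=1$ we use the constant that Fact A in the Appendix justifies.

**Lemma 1.** *Under Assumptions 1–3 and (6), with probability at least $1-2\delta$,*
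$$
\|\hat a_k^i-a_k\|\le\mathcal B\qquad\text{for all }i\in[m],\ k\in[n]. \tag{7}
$$

Everything after Lemma 1 is deterministic. Put $\theta=2L\mathcal B/\Delta^s$, so that $\theta T=O(T^{2/3}\sqrt{\log T})$.

**Lemma 2.** *If (7) holds, then $K_i\subseteq\mathcal X^s$ for all $i$. If also $\theta\le1$, then $(1-\theta)x+\theta x^s\in\bigcap_iK_i$ for every $x\in\mathcal X^s$.*

The case $\theta>1$ occurs only for bounded $T$. The sets (5) may then be empty, and we let the agents play $x^s$. For $G$-Lipschitz local losses, any safe play has regret at most $2mGLT\le2mGL\theta T$, so the theorems below hold trivially. From now on we assume $\theta\le1$. In particular, $x^s\in K_i$ for all $i$.

## V. Dynamic Regret Analysis for the Convex Setting

**Algorithm 2 (D-Safe-OGD [1]).** Run Algorithm 1. In round $T_s=T_0+T_1+1$, start all agents from a common safe point, such as $x^s$. For $t=T_s,\dots,T$, set
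$$
y_{i,t}=\Pi_{K_i}\big[x_{i,t}-\eta\nabla f_{i,t}(x_{i,t})\big],\qquad x_{i,t+1}=\sum_jP_{ji}\,y_{j,t}. \tag{8}
$$

Let $X_t$ and $Y_t$ have columns $x_{i,t}$ and $y_{i,t}$, so that $X_{t+1}=Y_tP$. Define the shrunken comparator and the local excess loss by
$$
z_t=(1-\theta)x_t^*+\theta x^s,\qquad Q_t=\sum_i\big(f_{i,t}(x_{i,t})-f_{i,t}(z_t)\big).
$$
The next lemma collects the bookkeeping shared by both theorems.

**Lemma 3.** *Suppose that (7) holds and every $f_{i,t}$ is $G$-Lipschitz on $\mathcal X^s$. Then all actions are safe, and*
$$
\mathbf{Reg}_{j,T}^d\le2mGL(T_s+\theta T)+\sum_{t=T_s}^T\big(Q_t+2mG\,e(X_t)\big). \tag{9}
$$
*Moreover, let $\Phi_z(X)\in[0,D]$ be $M$-Lipschitz in $z$, for $z$ and the columns of $X$ in $\mathcal X^s$. Then*
$$
\sum_{t=T_s}^T\big(\Phi_{z_t}(X_t)-\Phi_{z_t}(X_{t+1})\big)\le D+MC_T^*. \tag{10}
$$

**Assumption 4.** Every $f_{i,t}$ is convex, with $\|\nabla f_{i,t}\|\le G$ on $\mathcal X^s$.

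**Theorem 4** (Theorem 3 of [1]). *Let Assumptions 1–4 and (6) hold, and let $\eta>0$. With probability at least $1-2\delta$, all actions of Algorithm 2 are safe and, for all $j\in[m]$,*
$$
\mathbf{Reg}_{j,T}^d\le2mGL(T_s+\theta T)+\frac{2mL(L+C_T^*)}\eta+\eta G^2T\Big(\frac m2+\frac{2m^2\beta^2}{1-\beta^2}\Big). \tag{11}
$$
*In particular, $\eta=\Theta(T^{-1/3})$ gives*
$$
\mathbf{Reg}_{j,T}^d=O\Big(T^{2/3}\sqrt{\log T}+\frac\beta{1-\beta}T^{2/3}+T^{1/3}C_T^*\Big).
$$

**Remark 3.** The bound is printed in [1] as $O(\frac\beta{1-\beta}T^{2/3}\sqrt{\log T}+T^{1/3}C_T^*)$. Theorem 4 implies this for every fixed network with $\beta>0$. At $\beta=0$ the printed form cannot be taken literally, since exploration can cost $\Theta(T^{2/3})$ even when $C_T^*=0$. Among the hidden constants, our network term carries $m^2$ where the computation in [1] has $m^{3/2}$. On the other hand, it no longer multiplies the estimation error.

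## VI. Dynamic Regret Analysis for the Non-convex Setting

In this setting, [1] inserts a max-consensus step after Algorithm 1. For at most $m-1$ rounds the agents play $x^s$ and forward the estimate of largest norm, with ties broken by agent index. Afterwards they all hold the same estimate, which still satisfies (7), and hence the same set $K$. We include these rounds in $T_s$ and start (8) from a common point of $K$.

**Assumption 5.** There are a $C^2$ diffeomorphism $q$ from $\mathcal X^s$ onto its image and a convex $C^2$ function $\phi$ with $[\nabla^2\phi(q(x))]^{-1}=J_q(x)J_q(x)^\top$.

**Assumption 6.** We have $f_{i,t}=\tilde f_{i,t}\circ q$, with $\tilde f_{i,t}$ convex and $\|\nabla\tilde f_{i,t}\|\le G_F$. The set $q(\mathcal X^s)$ is convex, and so is $q(K)$ whenever the estimated set $K$ lies in $\mathcal X^s$.

**Assumption 7.** The map $q$ is $W$-Lipschitz. The gradient of $\phi$ and the first two derivatives of $q^{-1}$ have norm at most $W$.

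These follow from Assumptions 5–8 of [1]. We do not need its diagonal Jacobian, its bound on the third derivative of $\phi$, or its separate convexity of $\mathcal D_\phi$.

The following function takes the place of $\frac12\|x-z\|^2$, although it need not be convex in $x$.

**Lemma 5.** *Under Assumptions 1 and 5–7, let $V_z(x)=\mathcal D_\phi(q(z),q(x))$ for $x,z\in\mathcal X^s$. Then*
$$
\nabla V_z(x)=J_q(x)^{-1}\big(q(x)-q(z)\big), \tag{12}
$$
*and the following hold.*

*(a) $f_{i,t}(x)-f_{i,t}(z)\le\langle\nabla f_{i,t}(x),\nabla V_z(x)\rangle$.*

*(b) If $y,z\in K\subseteq\mathcal X^s$ and $\nu$ is normal to $K$ at $y$, then $\langle\nu,\nabla V_z(y)\rangle\ge0$.*

*(c) The gradient $\nabla V_z$ is $H$-Lipschitz, with $H=W^2+2LW^3$. The value $V_z(x)$ is $2W^2$-Lipschitz in $z$ and lies in $[0,4LW^2]$.*

**Theorem 6** (contains Theorem 5 of [1]). *Let Assumptions 1–3, 5–7 and (6) hold. Let $\eta>0$ and $G=WG_F$. With probability at least $1-2\delta$, all actions of Algorithm 2 with max-consensus are safe and, for all $j\in[m]$,*
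$$
\mathbf{Reg}_{j,T}^d\le2mGL(T_s+\theta T)+\frac{2mW^2(2L+C_T^*)}\eta+\frac{(3H+2)m^{3/2}G^2\eta T}{1-\beta}. \tag{13}
$$
*In particular, the step size $\eta=\Theta(T^{-2/3})$ of [1] gives*
$$
\mathbf{Reg}_{j,T}^d=O\big(T^{2/3}\sqrt{\log T}+T^{2/3}C_T^*\big).
$$

Unlike the corresponding bound in [1], (13) has no term of order $\sqrt\eta\,T$. It therefore permits a larger step.

**Corollary 7.** *In Theorem 6, the choice $\eta=\Theta(T^{-1/3})$ gives $\mathbf{Reg}_{j,T}^d=O(T^{2/3}\sqrt{\log T}+T^{1/3}C_T^*)$.*

## Conclusion

Both guarantees for D-Safe-OGD follow from direct potential arguments on the iterates of the algorithm. For convex losses, it suffices that the estimated sets are safe and share a point near each comparator. For reparameterized losses, identity (12) supplies the inequalities that OGD needs. Neither proof uses the optimality of $x_t^*$, so the bounds hold against every safe comparator sequence in terms of its own path-length.

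## Appendix

### A. Preliminaries

The following results are used only in Lemma 1.

**Fact A** ([17, Theorem 2]). Let $o_s=a^\top x_s+w_s$ for $s\le N$. Suppose that $\|a\|\le L_A$, that the $x_s$ are predictable with $\|x_s\|\le L$, and that the $w_s$ are adapted and conditionally $R$-sub-Gaussian. Put $S=\sum_sx_sx_s^\top$ and $\hat a=(S+\lambda I)^{-1}\sum_so_sx_s$. With probability at least $1-\delta'$,
$$
\|(S+\lambda I)^{1/2}(\hat a-a)\|\le R\sqrt{d\log(1+NL^2/\lambda)+2\log(1/\delta')}+\sqrt\lambda L_A.
$$
Here the determinant in [17] has been bounded by $\det(S+\lambda I)\le(\lambda+NL^2)^d$.

**Fact B** ([18, Theorem 5.1.1]). Let $S$ be a sum of independent positive semidefinite $d\times d$ matrices of norm at most $L^2$, with $\mathbb ES\succeq\mu I$. Then $S\succeq\frac\mu2I$ with probability at least $1-de^{-\mu/(8L^2)}$.

**Fact C** ([19, Proposition 3.6 and Theorem 3.7]). Let $h_1,\dots,h_m$ be convex with $\Lambda$-Lipschitz gradients, and let their mean be $\mu$-strongly convex with minimizer $u^*$. Run EXTRA with mixing matrices $P$ and $(I+P)/2$, and with a step $\alpha>0$ that is sufficiently small in terms of $\Lambda,\mu,P$. Its iterates satisfy
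$$
\max_i\|u_i^k-u^*\|\le c\,\tau^k\max_i\big(\|u_i^0-u^*\|+\|\nabla h_i(u^*)\|\big),
$$
where $c$ and $\tau\in(0,1)$ depend only on $\alpha,\Lambda,\mu,P$. Up to such a constant, the last factor bounds the initial value of the primal–dual distance that contracts in [19].

### B. Safe Distributed Set Estimation

**Proof of Lemma 1.** Put $N=mT_0$ and $S=\sum_i\sum_{t\le T_0}x_{i,t}x_{i,t}^\top$. Let $\hat A$, with rows $\hat a_k$, minimize $\sum_il_i$. Consider three events.

- Since $\mathbb ES\succeq N\gamma^2\sigma_\zeta^2I$, Fact B and (6) give $S\succeq\frac12N\gamma^2\sigma_\zeta^2I$, except with probability $\delta/2$.
- The bound of Fact A with $\delta'=\delta/n$ holds for all rows, except with probability $\delta$.
- Since $\mathbb E\|w_{i,t}\|\le R\sqrt n$, Markov's inequality gives $T_0^{-1}\sum_i\sum_{t\le T_0}\|w_{i,t}\|\le2mR\sqrt n/\delta$, except with probability $\delta/2$.

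Suppose that all three hold. The first two give $\|\hat a_k-a_k\|\le\mathcal B-T^{-\rho}$. Together with the third, this bounds both $\hat A$ and
$$
\frac{\nabla l_i(\hat A)}{T_0}=\frac2{T_0}\sum_{t\le T_0}\big((\hat A-A)x_{i,t}-w_{i,t}\big)x_{i,t}^\top+\frac{2\lambda}N\hat A
$$
independently of $T$.

Apply Fact C to $h_i=l_i/T_0$, with $\Lambda=2(L^2+\lambda)$ and $\mu=\gamma^2\sigma_\zeta^2$. It gives $\|\hat a_k^i-\hat a_k\|\le c'\tau^{T_1}$, with $c'$ and $\tau$ independent of $T$. By the choice of $T_1$ this is at most $T^{-\rho}$, and (7) follows. ∎

**Proof of Lemma 2.** By (7), for every $x\in\mathbb R^d$,
$$
a_k^\top x\le\langle\hat a_k^i,x\rangle+\mathcal B\|x\|\le a_k^\top x+2\mathcal B\|x\|.
$$
The left inequality gives $K_i\subseteq\mathcal X^s$. For $x\in\mathcal X^s$, the point $z=(1-\theta)x+\theta x^s$ satisfies $\|z\|\le L$ and $a_k^\top z\le b_k-\theta\Delta^s=b_k-2L\mathcal B$. The right inequality then gives $z\in K_i$. ∎

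### C. Convex Part

**Proof of Lemma 3.** Actions up to round $T_s$ are safe by construction. Later actions are convex combinations of points $y_{i,t}\in K_i\subseteq\mathcal X^s$, so they are safe too.

Each round before $T_s$ contributes at most $2mGL$ to the regret. In the other rounds, $\|x_{j,t}-x_{i,t}\|\le2e(X_t)$ and $\|z_t-x_t^*\|\le2L\theta$. The Lipschitz property now gives (9).

Since $\Phi\ge0$, the left side of (10) is at most
$$
\Phi_{z_{T_s}}(X_{T_s})+\sum_{t=T_s+1}^T\big(\Phi_{z_t}(X_t)-\Phi_{z_{t-1}}(X_t)\big).
$$
This is at most $D+MC_T^*$, because $z_t-z_{t-1}=(1-\theta)(x_t^*-x_{t-1}^*)$. ∎

**Proof of Theorem 4.** By Lemma 1 we may assume (7), and Lemma 3 then gives safety. Let $\Phi_z(X)=\sum_i\|x_i-z\|^2$.

By Lemma 2, $z_t$ lies in every $K_i$, so no agent's projection increases the distance to $z_t$. Expanding the squares and using convexity of the losses,
$$
\Phi_{z_t}(Y_t)\le\Phi_{z_t}(X_t)-2\eta Q_t+m\eta^2G^2.
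$$
By (2) and (3), averaging lowers the potential:
$$
\Phi_{z_t}(X_{t+1})\le\Phi_{z_t}(Y_t)-(1-\beta^2)\,e(Y_t)^2.
$$
Completing the square gives
$$
2mG\beta\,e(Y_t)\le\frac{1-\beta^2}{2\eta}\,e(Y_t)^2+\frac{2\eta m^2G^2\beta^2}{1-\beta^2}.
$$
Divide the first two inequalities by $2\eta$ and add all three. The terms in $e(Y_t)^2$ cancel, leaving
$$
Q_t+2mG\beta\,e(Y_t)\le\frac{\Phi_{z_t}(X_t)-\Phi_{z_t}(X_{t+1})}{2\eta}+\eta G^2\Big(\frac m2+\frac{2m^2\beta^2}{1-\beta^2}\Big).
$$
Sum over $t$ and apply (10) with $D=4mL^2$ and $M=4mL$. Since $e(X_{T_s})=0$, (3) gives $\sum_{t=T_s}^Te(X_t)\le\beta\sum_{t=T_s}^Te(Y_t)$. Substituting in (9) proves (11).

The stated rate follows from $T_s+\theta T=O(T^{2/3}\sqrt{\log T})$ and $\frac{\beta^2}{1-\beta^2}\le\frac\beta{1-\beta}$. ∎

### D. Non-convex Part

**Proof of Lemma 5.** Write $J=J_q(x)$. The chain rule and Assumption 5 give
$$
\nabla V_z(x)=J^\top(JJ^\top)^{-1}\big(q(x)-q(z)\big),
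$$
which is (12).

(a) Since $\nabla f_{i,t}(x)=J^\top\nabla\tilde f_{i,t}(q(x))$, the right side of (a) equals $\langle\nabla\tilde f_{i,t}(q(x)),q(x)-q(z)\rangle$. The claim is therefore the convexity of $\tilde f_{i,t}$.

(b) Since $q(K)$ is convex, the curve $c(p)=q^{-1}\big((1-p)q(y)+pq(z)\big)$ stays in $K$ for $p\in[0,1]$. Hence $\langle\nu,c(p)-y\rangle\le0$. Divide by $p$ and let $p\downarrow0$. By (12), $c'(0)=-\nabla V_z(y)$, which gives the claim.

(c) In (12), the factor $J_q(x)^{-1}=J_{q^{-1}}(q(x))$ is bounded by $W$ and is $W^2$-Lipschitz in $x$. The factor $q(x)-q(z)$ is bounded by $2LW$ and is $W$-Lipschitz. Their product is therefore $H$-Lipschitz.

Next, $\|\nabla_v\mathcal D_\phi(v,u)\|\le2W$, so $V_z(x)$ is $2W^2$-Lipschitz in $z$. Since $V_x(x)=0$, it follows that $0\le V_z(x)\le4LW^2$. ∎

**Proof of Theorem 6.** Again assume (7). We have $\|\nabla f_{i,t}\|\le G$, so Lemma 3 applies and gives safety. For a fixed $t\ge T_s$, write
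$$
y_{i,t}=x_{i,t}-\eta g_i-\nu_i,\qquad g_i=\nabla f_{i,t}(x_{i,t}),
$$
where $\nu_i$ is normal to $K$ at $y_{i,t}$. All iterates lie in the common set $K$, so $\|\nu_i\|\le\eta G$ and $\|y_{i,t}-x_{i,t}\|\le\eta G$.

Put $r=\sqrt m\,\eta G/(1-\beta)$. By (3), $e(X_{t+1})\le\beta\big(e(X_t)+\sqrt m\,\eta G\big)$, and induction gives $e(X_t)\le\beta r$. Thus every $x_{i,t}$ and $y_{i,t}$ is within $\beta r+\eta G\le r$ of the mean $\bar x_t$ of $X_t$.

Write $V=V_{z_t}$, and recall that $z_t\in K$ by Lemma 2. Lemma 5(a) and (b), followed by (c), give
$$
\begin{aligned}
\eta\big(f_{i,t}(x_{i,t})-f_{i,t}(z_t)\big)
&\le\langle\eta g_i,\nabla V(x_{i,t})\rangle+\langle\nu_i,\nabla V(y_{i,t})\rangle\\
&\le\langle x_{i,t}-y_{i,t},\nabla V(\bar x_t)\rangle+2H\eta Gr.
\end{aligned}
$$
Average over $i$. By (3), the vectors $x_{i,t}-y_{i,t}$ have mean $\bar x_t-\bar x_{t+1}$, whose norm is at most $\eta G\le r$. Since $\nabla V$ is $H$-Lipschitz on the convex set $\mathcal X^s$,
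$$
\langle\bar x_t-\bar x_{t+1},\nabla V(\bar x_t)\rangle\le V(\bar x_t)-V(\bar x_{t+1})+\tfrac H2\eta^2G^2.
$$
Therefore
$$
Q_t\le\frac m\eta\big(V_{z_t}(\bar x_t)-V_{z_t}(\bar x_{t+1})\big)+3mHGr.
$$
Sum over $t$ and apply (10) to $\Phi_z(X)=V_z(\bar x)$, with $D=4LW^2$ and $M=2W^2$. Substituting in (9) with $e(X_t)\le r$ proves (13). The rates in Theorem 6 and Corollary 7 follow by inserting the two step sizes. ∎
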